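# Line Searches and Dual Estimates in Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the least-squares dual estimates in Karmarkar's algorithm survive an exact line search. Consider problems with optimal value zero, a feasible region of dimension at least three, and a unique optimal vertex at which at least two basic variables vanish. We prove that, for almost all such problems, the estimates fail to converge. The same holds for every fixed affine-scaling step fraction strictly between 2/3 and 1. In an explicit example, the line search keeps the dual objective values bounded away from the optimal value. In contrast, with a fixed step of length 1/3 and integer data, the estimates reach any prescribed accuracy in a polynomial number of iterations, however degenerate the problem is.

**Key Words.** Linear programming, Karmarkar's algorithm, Duality, Degeneracy, Line search, Affine scaling.

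## 1. Introduction

Todd and Burrell [10] made two proposals for the basic algorithm of Karmarkar [8]. The first was to replace its fixed step by a line search on the potential function. The second was to read dual solutions from the least-squares problem solved at each iteration. They proved that these estimates converge when the primal iterates tend to a nondegenerate vertex. For degenerate problems they could prove neither this nor the weaker statement that the dual objective values tend to the optimal value. They then introduced an extended algorithm, which accepts a new dual solution only when it improves a lower bound.

Here we ask whether the two proposals are compatible on degenerate problems. In general they are not. Suppose that the feasible region has dimension at least three and that two or more basic variables vanish at the unique optimal vertex. We show that, for almost all data with these properties, the algorithm with exact line search runs forever and its dual estimates have no limit. This is a partial converse to the theorem of Todd and Burrell. Degeneracy alone is not the cause: with their fixed step and integer data, the same estimates converge in polynomial time.

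A line search makes the direction from which the iterates approach the optimum oscillate. The difficulty is that many directions can give the same dual estimate, so the oscillation might be invisible in the dual. Nor can we assume that it is periodic. We show that an invisible oscillation, however complicated, imposes algebraic conditions on the data, and we count these conditions.

Section 2 describes the algorithm. Section 3 determines what happens if the estimates converge, and Section 4 carries out the count, which also applies to the extended algorithm. Section 5 disposes of exceptional starting points and proves the main result, Theorem 5.3. Section 6 gives an example in which no limit point of the estimates is optimal. The polynomial bound is proved in Section 7.

Our divergence theorem has two limitations. It leaves open the case of exactly one vanishing basic variable. Also, "almost all" refers to the constraint matrix as well as the objective, so the theorem does not decide what happens for a given structured matrix.

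The closest earlier work concerns affine scaling. Tsuchiya and Muramatsu [13] proved that, for step fractions up to 2/3, its dual estimates converge to the analytic center of the dual optimal face. Muramatsu and Tsuchiya [9] obtained the corresponding result for the projective algorithm, together with polynomial bounds for the primal objective; see also Dikin and Roos [6]. Section 7 uses the local potential function of [13] and adds an iteration bound for the estimates themselves, which we have not found in the literature.

For fractions above 2/3, Hall and Vanderbei [7] gave one problem on which the estimates diverge, and Castillo and Barnes [5] found chaotic behavior on particular problems. Bruin et al. [4] studied a limiting recursion like that of Section 3, and gave experimental evidence that such behavior is typical. Tsuchiya and Monteiro [12] showed that 2/3 is the threshold for convergence of the direction of approach in homogeneous problems. They noted that this explains the behavior of the dual estimates only heuristically. Under the assumptions above, our count supplies the missing implication and replaces individual examples by almost every problem. We know of no earlier divergence theorem for the estimates under a line search.

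## 2. The Algorithm and Its Step Rules

We consider the problems

$$
(P)\quad \min\{c^Tx: Ax=0,\ e^Tx=n,\ x\ge 0\},\qquad (D)\quad \max\{nz: A^Ty+ez\le c\},
$$

where $A$ is $m\times n$ of rank $m$ and $e$ denotes a vector of ones. We assume that $Ae=0$, that $c^Te>0$, and that the optimal value is zero. Let $F$ be the set of strictly positive feasible points; its dimension is $r=n-m-1$. Runs start at $x^0=e$ unless we say otherwise. We write $x\circ s$ and $x/s$ for componentwise products and quotients.

For $x\in F$ and $X=\operatorname{diag}(x)$, the dual estimate of [10, Section 4] is

$$
y=(AX^2A^T)^{-1}AX^2c,\qquad s=c-A^Ty,\qquad z=\min_j s_j. \tag{1}
$$

The pair $(y,z)$ is feasible in $(D)$, so $z\le0$. Define

$$
\xi=x/c^Tx,\qquad p=\xi\circ s,\qquad d=e-p/\|p\|^2 .
$$

Then $e^Tp=1$, $\min_jp_j\le 0$, $A(\xi\circ p)=0$, and $c^T(\xi\circ p)=\|p\|^2$. The nonnegative vector $\xi\circ(e-p/\max_jp_j)$ lies in the nullspace of $A$, so its cost is nonnegative. It follows that

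$$
1/n\le\|p\|^2\le\max_jp_j\le1,\qquad \sum_jd_j(1-d_j)=0. \tag{2}
$$

The point $\xi$ lies in the $r$-dimensional polyhedron

$$
\Sigma=\{\xi\ge0:A\xi=0,\ c^T\xi=1\},
$$

whose direction space is $V=\{h:Ah=0,\ c^Th=0\}$. Karmarkar's potential function is $-\sum_j\log\xi_j$. Since $\xi\circ d\in V$ and $p$ is orthogonal to $V/\xi$, we have $d=\Pi e$, where $\Pi$ is the orthogonal projection onto $V/\xi$. Thus $\xi\circ d$ is the Newton direction for the potential on $\Sigma$, as in Bayer and Lagarias [1].

An iteration replaces $x$ by the multiple of $x\circ(e-tp)$ that lies in $F$, where $0<t<1/\max_jp_j$. Equivalently,

$$
\xi^+=\xi\circ(e-tp)/\theta=\xi\circ(e+\tau d),\qquad \mu=t\|p\|^2,\quad\theta=1-\mu,\quad\tau=\mu/\theta. \tag{3}
$$

We consider three rules for choosing $t$.

(a) A step is *short* if $1/(4\|p\|)\le t\le1/(2\max_jp_j)$. The step of length 1/3 in [10] has $t=1/(3\|p-e/n\|+1/n)$. It is short because $1/n\le\|p-e/n\|\le\|p\|$ and $\max_jp_j\le 1/n+\|p-e/n\|$.

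(b) The step with *fraction* $\lambda\in(0,1)$ has $t=\lambda/\max_jp_j$. Up to normalization, this is the long-step affine-scaling method for $\min\{c^Tx:Ax=0,\ x\ge0\}$, as in [9].

(c) The *line search* maximizes the strictly concave function $\sum_j\log(1+\tau d_j)$. A maximizer exists unless $d\ge0$. In that case $\xi\circ d$ is a multiple of an optimal solution, and the run stops.

Replacing $(A,c)$ by $(AX,Xc)$ turns the run from $x$ into a run from $e$, with the same vectors $p$ and $y$.

Let $B$ be the set of indices that are positive in some optimal solution, let $b=|B|$, and let $N$ be the complement of $B$. Choose $\chi\ge1$ to bound the absolute values of the components of

- all basic solutions of $Ah=0$, $c^Th=1$, and
- all vectors $c-A^Ty$ that vanish on a basis of $A$.

The next lemma is standard in the analysis of affine scaling; compare Tseng and Luo [11].

**LEMMA 2.1.** *The vector $\xi\circ(e-d)$ is a convex combination of basic solutions of $Ah=0$, $c^Th=1$. Moreover, $|s_j|\le\chi$ and $|1-d_j|\le\chi/\xi_j$ for all $j$, and $\xi_j\le\chi$ for $j\in N$.*

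PROOF. We use a theorem of Dikin (see [2], [14]). If $M$ has full row rank and $D$ is a positive diagonal matrix, then $DM^T(MDM^T)^{-1}$ is a convex combination of the inverses of the basis matrices of $M$, padded with zero rows. Taking $M=A$ bounds $s$.

Next let $M$ be $A$ with the row $c^T$ added. The vector $h=\xi\circ(e-d)$ solves $Ah=0$, $c^Th=1$, and $h/(\xi\circ\xi)=s/\|p\|^2$ lies in the row space of $M$. The theorem therefore gives the first statement and the bound on $1-d_j$.

Finally, the vertices of $\Sigma$ are basic solutions, and its recession directions vanish on $N$. This bounds $\xi_N$. □

**LEMMA 2.2.** *A line-search step satisfies $t\max_jp_j\ge\frac12$ and*

$$
\sum_j\xi_j/\xi_j^+=n. \tag{4}
$$

*Under rule (b) or (c) we have $t\le n$, and $t$, $\mu$, $\tau$, and all ratios $\xi^+_j/\xi_j$ are bounded below by a positive constant depending only on $n$ and $\lambda$.*

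PROOF. Stationarity gives $\sum_jd_j/(1+\tau d_j)=0$, which implies (4). If $t\max_jp_j\le\frac12$, then $\tau\le1$ by (2), and $1+\tau d_j=(1+\tau)(1-tp_j)\ge\tau$. Hence

$$
\sum_j\frac{d_j}{1+\tau d_j}=\sum_jd_j-\sum_j\frac{\tau d_j^2}{1+\tau d_j}\ge\sum_jd_j(1-d_j)=0 .
$$

So the maximizer has $t\max_jp_j\ge\frac12$. The bounds on $t$, $\mu$, and $\tau$ now follow from (2). The ratios $\xi_j^+/\xi_j$ are at least $1-\lambda$ under (b), and at least $1/n$ under (c). □

## 3. Consequences of Convergence

In Sections 3–5 we assume that $(P)$ has a unique optimal solution $x^*$. Then the only vectors in the nullspace of $A$ that vanish on $N$ are the multiples of $x^*$. Hence

$$
L=\{x_N:Ax=0\}
$$

has dimension $r$. The projection $\Sigma_N$ of $\Sigma$ into $L$ is a polytope of dimension $r-1$. Let $\bar u$ be its analytic center, the maximizer of $\sum_{j\in N}\log u_j$. We call a run *central* if $c^Tx^k\to0$ and $\xi_N^k\to\bar u$.

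**LEMMA 3.1.** *Consider an infinite run under rule (b) or (c), from any point of $F$, and suppose that $s^k\to\bar s$. Then $x^k\to x^*$, $p_B^k\to0$, $\bar s_B=0$, and $\bar s_N>0$. Every limit point of $\{p_N^k\}$ is strictly positive.*

PROOF. If $p_j\le1/(2n)$, then $d_j\ge\frac12$ by (2), so $\xi_j$ grows by at least a fixed factor greater than one. By Lemma 2.1 this happens whenever $\xi_j\le1/(2n\chi)$. Since $\xi_j^+/\xi_j$ is always bounded below, each sequence $\{\xi_j^k\}$ is bounded away from zero.

Suppose that $\bar s_j\le0$. Then $d_j^k\ge\frac12$ for all large $k$. Indeed, this follows from Lemma 2.1 if $\xi_j^k\ge2\chi$, and from $p_j^k\le2\chi\max(s^k_j,0)$ otherwise. Thus $\xi_j^k\to\infty$. Since $\xi_N^k$ is bounded, we conclude that $\bar s_N>0$. This also proves the last statement.

Because $\bar s^Tx^*=0$, some $j\in B$ has $\bar s_j\le0$. Hence $c^Tx^k=x_j^k/\xi_j^k\to0$, so $x^k\to x^*$ and every component of $\xi_B^k$ tends to infinity. Lemma 2.1 now gives $p_B^k\to0$, and therefore $\bar s_B=0$. □

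Given $\sigma_0=1$ and positive numbers $\sigma_1,\sigma_2,\ldots$, define polynomials by

$$
Q_0(\omega)=\omega,\qquad Q_{i+1}=Q_i(1-\sigma_iQ_i).
$$

We apply them to vectors componentwise. A *hidden oscillation* consists of such a sequence $\{\sigma_i\}$, a vector $\bar s=c-A^T\bar y$ with $\bar s_B=0$ and $\bar s_N>0$, and a vector $w\in(0,1)^N$ that is not a multiple of $e$, subject to two conditions. The first is

$$
Q_i(w)/\bar s_N\in L\qquad\text{for all }i\ge0. \tag{5}
$$

The second is the *step equation*. For rule (b) this is $\max_jw_j=\lambda$. For rule (c) it is

$$
\Big(b+\sum_{j\in N}\frac1{1-w_j}\Big)\sum_{j\in N}w_j(1-w_j)=n\sum_{j\in N}w_j. \tag{6}
$$

**LEMMA 3.2.** *Under the hypotheses of Lemma 3.1, either there is a hidden oscillation, or the rule is (b) and the run is central.*

PROOF. By a diagonal argument, any subsequence of iterations has a further subsequence along which $p_N^{k+i}$, $t_{k+i}$, and $\theta_{k+i}$ converge for every $i\ge0$. Call the limits $p^{(i)}$, $t^{(i)}$, and $\theta^{(i)}$. Then $p^{(i)}>0$, $e^Tp^{(i)}=1$, $t^{(i)}>0$, and $\theta^{(i)}<1$. Also $\xi_N^{k+i}\to p^{(i)}/\bar s_N$, so this vector lies in $L$. From (3),

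$$
\theta^{(i)}p^{(i+1)}=p^{(i)}\circ(e-t^{(i)}p^{(i)}). \tag{7}
$$

Consider rule (b). Here $\theta^{(i)}\ge1-\lambda>0$. If $p_N^k\to e/|N|$, then $\xi_N^k\to e/(|N|\bar s_N)$. Since $\bar s_N^Tu=1$ on $\Sigma_N$, the arithmetic–geometric mean inequality shows that this limit is $\bar u$, and the run is central. Otherwise we choose the subsequence so that $p^{(0)}\ne e/|N|$.

Under rule (c), equation (4) and $p_B^k\to0$ give

$$
\sum_{j\in N}p_j^{(i)}/p_j^{(i+1)}=n-b\theta^{(i)}>|N|. \tag{8}
$$

Hence $p^{(i+1)}\ne e/|N|$. After shifting the subsequence by one, no $p^{(i)}$ is a multiple of $e$. Since $t^{(i)}p^{(i)}\le e$, it follows that $\theta^{(i)}=\sum_jp^{(i)}_j(1-t^{(i)}p^{(i)}_j)>0$.

In both cases put $w=t^{(0)}p^{(0)}$. By (7), $w\in(0,1)^N$. Define $\kappa_0=t^{(0)}$, $\kappa_{i+1}=\kappa_i\theta^{(i)}$, and $\sigma_i=t^{(i)}/\kappa_i$. Induction using (7) gives $Q_i(w)=\kappa_ip^{(i)}$, which proves (5). The step equation is clear for (b). For (c) it follows from (7) and (8), since $\theta^{(0)}=\sum_jw_j(1-w_j)/\sum_jw_j$. □

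## 4. Divergence, I

We first make "almost all" precise. Fix $m$, $n\ge m+2$, and a nonempty set $B$ of size $b\le m+1$. Let $\mathcal M$ be the set of pairs $(A,c)$ that satisfy the assumptions of Section 2 and have a unique optimal solution, with support $B$. Then

$$
q=m+1-b
$$

is the number of basic variables that vanish at the optimum. It is also the dimension of the dual optimal face.

For a given $x^*$, the pairs in $\mathcal M$ with this optimal solution form an open subset of the linear space

$$
\{(A,c):Ae=Ax^*=0,\ c^Tx^*=0\}, \tag{9}
$$

whose dimension is $m(n-2)+n-1$. The subset is nonempty: take $A$ in general position in this space, $c_B=0$, and $c_N=e$. Letting $x^*$ vary makes $\mathcal M$ a smooth manifold. Null sets in $\mathcal M$ are defined by Lebesgue measure in local coordinates.

We use the basic facts on dimension of semialgebraic sets [3]. Semialgebraic maps do not increase dimension, and a family of fibers of dimension $i$ over a base of dimension $j$ has dimension $i+j$.

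For $\ell\ge2$, let $W_\ell$ be the set of real tuples $(w,\sigma_1,\ldots,\sigma_{\ell-2},\beta_0,\ldots,\beta_{\ell-1})$ such that $w\in(0,1)^N$ satisfies the step equation, the $\sigma_i$ are positive, and

$$
Q_{\ell-1}(w_j)^2=\sum_{i=0}^{\ell-1}\beta_iQ_i(w_j)\qquad\text{for all }j\in N. \tag{10}
$$

**LEMMA 4.1.** *For rule (b) or (c), $\dim W_\ell\le2\ell-3$.*

PROOF. Fix the $2\ell-3$ parameters $\pi=(\sigma_1,\ldots,\sigma_{\ell-2},\beta_1,\ldots,\beta_{\ell-1})$. Define the polynomial $R$ by

$$
\omega R(\omega)=Q_{\ell-1}(\omega)^2-\sum_{i=1}^{\ell-1}\beta_iQ_i(\omega).
$$

Its degree $D=2^\ell-1$ is odd and at least 3. Condition (10) says that $R(w_j)=\beta_0$ for all $j$. Each $\beta_0$ therefore allows only finitely many $w$, and the fiber of $W_\ell$ over $\pi$ has dimension at most one. For rule (b) we must have $\beta_0=R(\lambda)$, so the fiber is finite and we are done. For rule (c) it suffices to show that the fiber is finite unless $\pi$ lies in a certain hyperplane.

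Suppose the fiber is infinite. Consider the complex numbers $\beta_0$ for which (10) and (6), with denominators cleared, have a complex solution $w$. They form an infinite constructible subset of $\mathbb C$, which must have finite complement. So there is a sequence of complex solutions with $\beta_0\to\infty$.

Let $R_0$ be the leading coefficient of $R$. Near infinity, $(R/R_0)^{1/D}$ has an analytic branch asymptotic to $\omega$. Its inverse $\psi$ satisfies

$$
\psi(\nu)=\nu+M_1+o(1),\qquad\psi(\nu)^2=\nu^2+2M_1\nu+M_2+o(1) \tag{11}
$$

for some constants $M_1$ and $M_2$. If $\beta_0=R_0\nu^D$ is large, the roots of $R-\beta_0$ are the numbers $\psi(\zeta\nu)$ with $\zeta^D=1$. Along a subsequence we thus have $w_j=\psi(\zeta_j\nu)$ with fixed roots of unity $\zeta_j$.

Put $S_i=\sum_jw_j^i$. All $w_j$ tend to infinity, so (6) reads

$$
(b+o(1))(S_1-S_2)=nS_1 .
$$

Since $S_1=O(|\nu|)$ and $b\ge1$, we get $S_2=O(|\nu|)$, and hence $\sum_j\zeta_j^2=0$. Because $D$ is odd, squaring the $D$th roots of unity extends to an automorphism of the field they generate over $\mathbb Q$. Therefore $\sum_j\zeta_j=0$ as well. Now (11) gives $S_i\to|N|M_i$ for $i=1,2$, and so

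$$
b(M_1-M_2)=nM_1. \tag{12}
$$

It remains to compute $M_1$ and $M_2$. The first two power sums of the roots of $R-\beta_0$ do not depend on $\beta_0$, since $D\ge3$. Summing (11) over all the roots shows that they equal $DM_1$ and $DM_2$. These are then also the power sums of the roots of $\omega R(\omega)$.

We can write $\omega R(\omega)=G(\omega(1-\omega))$ for a polynomial $G$ of degree $2^{\ell-1}$. Each root of $G$ yields a pair of roots $\omega$, $1-\omega$. If $\bar a$ is the mean of the roots of $G$, it follows that

$$
DM_1=2^{\ell-1},\qquad D(M_1-M_2)=2^\ell\,\bar a .
$$

Thus (12) says that $2b\bar a=n$.

If $\ell=2$, then $G(a)=a^2-\beta_1a$, and we obtain $\beta_1=n/b$. If $\ell\ge3$, then $G$ has degree at least four, and $G(a)+\beta_1a$ is a polynomial in $a(1-\sigma_1a)$. Hence $\bar a=1/(2\sigma_1)$, and we obtain $\sigma_1=b/n$. In each case $\pi$ lies in a hyperplane. □

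**THEOREM 4.2.** *Let $q\ge2$, and fix rule (b), with a given $\lambda$, or rule (c). Almost every problem in $\mathcal M$ has no hidden oscillation. For such a problem and every starting point in $F$, the estimates $y^k$ fail to converge on every infinite run of rule (c), respectively on every run of rule (b) that is not central.*

PROOF. Fix $x^*$, and suppose that $(A,c)$ has a hidden oscillation. Let $\ell$ be the least index for which $Q_0(w),\ldots,Q_\ell(w)$ are linearly dependent. Then $\ell\le r$ by (5), and $\ell\ge2$ because $w$ is not a multiple of $e$. Since $Q_\ell=Q_{\ell-1}-\sigma_{\ell-1}Q_{\ell-1}^2$, we obtain a point of $W_\ell$.

Let $U$ be the space of all $x$ with $Ax=0$ for which $x_N$ is in the span of the vectors $Q_i(w)/\bar s_N$, $i<\ell$. It has dimension $\ell+1$ and contains $x^*$. We count the parameters needed to specify $(A,c)$.

Suppose first that $e\notin U$.

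- The point of $W_\ell$ takes at most $2\ell-3$ parameters.
- The vector $\bar s_N$ takes $n-b$.
- The space $U$ is determined by the $B$-components of $\ell$ vectors, each modulo $x^*$. This takes $\ell(b-1)$.
- The rows of $A$ are orthogonal to $U$ and $e$, and take $m(n-\ell-2)$.
- The vector $c=\bar s+A^T\bar y$ takes $m$.

Subtracting the total from the dimension of (9) leaves

$$
q(\ell-1)-(2\ell-3)=(q-2)(\ell-1)+1\ge1 .
$$

Now suppose that $e\in U$. Then $\bar s_N$ is in the span of the $Q_i(w)$, $i<\ell$, and takes only $\ell$ parameters. The space $U$ takes $(\ell-1)(b-1)$, and $A$ takes $m(n-\ell-1)$. The total changes by $\ell-r\le0$.

So the problems with a hidden oscillation lie in finitely many semialgebraic subsets of (9) of positive codimension. Letting $x^*$ vary gives the first statement. The second follows from Lemma 3.2. □

The count also applies to the extended method of Todd and Burrell [10, Algorithm 2 and Theorem 5.4], which is not told the optimal value. We need only the following properties. At iteration $k$ the method tries to raise its lower bound; write the resulting bound as $-n\delta_k\le0$. It then takes a step as in Section 2 for the objective $c+\delta_ke$. The estimate (1) for this objective satisfies $\min_js_j^k\le0$, and it becomes the new dual solution whenever the bound was raised. The gap $\gamma_k=c^Tx^k+n\delta_k$ tends to zero.

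Todd and Burrell could not show that the bound increases at every iteration. Barring superlinear convergence, this property is generically incompatible with convergence of the dual solutions when $q\ge2$.

**THEOREM 4.3.** *Let $q\ge2$. For almost every problem in $\mathcal M$, the following holds for every infinite run of the extended method with exact line search. If the bound is raised at all but finitely many iterations, and $\gamma_{k+1}/\gamma_k$ does not tend to zero, then the dual solutions do not converge.*

PROOF. Suppose that they converge, so that $s^k\to\bar s=c-A^T\bar y$. We construct a hidden oscillation. Put $\xi^k=x^k/\gamma_k$. Then (2), (3), and Lemma 2.2 hold at each iteration for the objective $c+\delta_ke$. The only change is that $\xi^{k+1}$ is $\xi^+$ multiplied by

$$
\alpha_k=(c^Tx^{k+1}+n\delta_k)/\gamma_{k+1}\ge1 .
$$

The vectors $s^k$ are bounded and $\xi^k_N\le\chi e$. As in Lemma 3.1, it follows that $\xi^k$ is bounded away from zero and that $\bar s_N>0$. Since $x^k\to x^*$ and $\|p^k\|\le1$, we also have $\bar s_B=0$.

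Let $\bar p$ be a limit point of $\{p^k\}$. Then $A(x^*\circ\bar p)=0$, so $\bar p_B=\beta e$ for some $\beta$. From $\bar p_N>0$ and $\min_j\bar p_j\le0$ we get $\beta\le0$. On the other hand,

$$
\sum_{j\in B}p_j^kx_j^*/x_j^k=n\delta_k/\gamma_k\ge0 .
$$

Hence $p_B^k\to0$ and $\delta_k/\gamma_k\to0$. It follows that $(p^k)^Tx^k\to0$, and so $\alpha_k\gamma_{k+1}=(1+o(1))\theta_k\gamma_k$.

By the hypothesis on $\gamma_k$, we can choose the subsequence in Lemma 3.2 with $\theta^{(0)}>0$. Note that $0\le1-1/\alpha_k\le n\delta_k/(\alpha_k\gamma_{k+1})$. Thus $\theta^{(i)}>0$ implies that $\alpha_{k+i}\to1$ along the subsequence, so that (7) and (8) hold for this $i$. Then $p^{(i+1)}\ne e/|N|$, and therefore $\theta^{(i+1)}>0$. By induction (7) and (8) hold for all $i$, and the proof of Lemma 3.2 yields a hidden oscillation. Now apply Theorem 4.2. □

## 5. Divergence, II

Theorem 4.2 leaves two possibilities: the line search may stop at the optimum, or a run with fraction $\lambda$ may be central. We now show that both are exceptional when $r\ge3$ and $\lambda>\frac23$. Write $T(\xi)=\xi^+$. We use the fact that, if an analytic map on a connected open set has a Jacobian determinant that is not identically zero, then preimages of null sets are null. The same is true of a rational map.

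Near $x^*$ we use the coordinates $u=\xi_N$ and $g=c^Tx$. Let $\Lambda$ be the linear map on $L$ defined by $A\Lambda u=0$, $e^T\Lambda u=0$, and $(\Lambda u)_N=u$. Then $x=x^*+g\Lambda u$. Listing $B$-components first, the space $V/\xi$ is spanned by

$$
(x_B^*/x_B,\ 0)\quad\text{and}\quad\big(g(\Lambda a)_B/x_B,\ a/u\big),
$$

where $a$ runs through a basis of the direction space of $\Sigma_N$. For $u>0$ these vectors are analytic and independent up to and including $g=0$. So $\Pi$ and $d$ extend analytically to $g=0$.

At $g=0$ the projection $\Pi$ is block diagonal, $d_B=e$, and $u\circ d_N$ is the Newton direction for $-\sum_{j\in N}\log u_j$ on $\Sigma_N$. This direction vanishes only at $\bar u$, where its derivative is $-I$. Elsewhere it has a negative component, since $\Sigma_N$ is bounded.

**LEMMA 5.1.** *Let $r\ge3$. For almost every problem in $\mathcal M$, the run with line search is infinite from almost every starting point.*

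PROOF. Let $\Gamma\subset F$ be the relatively closed set on which $d\ge0$. At a point of $\Gamma$, the vector $d$ is a multiple of $x^*/x$, so it is the projection of $e$ onto that vector. Thus $x$ and $x^*$ determine $d$, and hence $p$. The vector $c$ then lies in the span of $p/x$ and the rows of $A$.

For fixed $x^*$ and $A$, the pairs $(x,c)$ with $x\in\Gamma$ therefore form a set of dimension at most $r+m+1=n$. Since $c$ has $n-1$ degrees of freedom, $\dim\Gamma\le1$ for almost every $c$. For such $c$, the set $\Gamma$ is null and $F\setminus\Gamma$ is connected. The map $T$ is analytic there by the implicit function theorem. It suffices to find one point at which its derivative is nonsingular.

Suppose that the derivative of $T$ vanishes in the direction $\xi\circ h$, where $h\in V/\xi$. Let $\dot\tau$ be the derivative of $\tau$ in this direction. Differentiating the Newton equations shows that $\xi\circ d$ has derivative $\xi\circ(-h+2\Pi(d\circ h))$. Hence (3) and (4) give

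$$
(1-\tau)h+2\tau\Pi(d\circ h)+\dot\tau d=0,\qquad\sum_j\frac{h_j}{1+\tau d_j}=0. \tag{13}
$$

For $u\ne\bar u$, this linear system in $(h,\dot\tau)$ depends continuously on $g$ up to $g=0$. So it is enough to show that it has only the zero solution when $g=0$ and $u\ne\bar u$ is close to $\bar u$.

Then $\eta=\|d_N\|$ is small. Since $u\circ(e+\tau d_N)\in\Sigma_N$, we have $\tau=O(1/\eta)$. Stationarity gives

$$
\sum_{j\in N}\frac{d_j}{1+\tau d_j}=-\frac b{1+\tau},
$$

which with (4) implies $1/\tau=O(\eta)$. The first equation of (13) now yields

$$
h_B=-\frac{\dot\tau}{1+\tau}\,e,\qquad h_N=\frac{\dot\tau}{\tau}\big(d_N+O(\eta^2)\big).
$$

Substituting into the second gives $\dot\tau\,\tau^{-2}(-2b+O(\eta))=0$. Hence $\dot\tau=0$ and $h=0$. □

The instability used next is the one underlying [7] and [12].

**LEMMA 5.2.** *Let $r\ge2$ and $\frac23<\lambda<1$. For every problem in $\mathcal M$, the starting points whose runs with fraction $\lambda$ are central form a null set.*

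PROOF. The iteration is

$$
u^+=u+\tau\,u\circ d_N,\qquad g^+=\frac{ng}{\sum_jx_j(1+\tau d_j)},\qquad\tau=\frac{\lambda}{\max_j(1-d_j)-\lambda}.
$$

It fixes $(\bar u,0)$. Near this point $\tau$ is Lipschitz, and at the point it equals $\lambda/(1-\lambda)>2$. Both $u\circ d_N$ and $g$ are analytic and vanish there. So, in a small enough neighborhood, the iteration is a linear map plus a remainder with arbitrarily small Lipschitz constant.

After replacing $u$ by $u'=u-\bar u-ga$ for a suitable fixed vector $a$, the linear map multiplies $u'$ by $1-\lambda/(1-\lambda)<-1$ and $g$ by $1-\lambda$. If two points differ at least as much in $u'$ as in $g$, their images do too, and the difference in $u'$ grows by a fixed factor greater than one. Hence, for each $g$, at most one point has its whole forward orbit in the neighborhood. These points form a null set, which every central run eventually enters.

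It remains to show that $T$ pulls null sets back to null sets. Where $p_j$ is the largest component of $p$, the map $T$ agrees with

$$
T_j(\xi)=\xi+\frac{\lambda}{1-d_j-\lambda}\,\xi\circ d .
$$

This is a rational map on the affine hull of $\Sigma$. Suppose that this branch is used at some point, so that $p_j>0$ there. By Lemma 2.1, there is a basic solution $h$ with $h_j\ne0$.

Let $I=\{i:h_i=0\}$, and consider $\xi=h+\epsilon a$, where $a\in V$ and $a_I>0$. Such $a$ exist, since $\Sigma$ has strictly positive points. Then $\xi\circ d=\epsilon a'$, where $a'\in V$ minimizes

$$
\sum_{i\in I}(a_i'/a_i-1)^2+\sum_{i\notin I}\big(\epsilon a_i'/(h_i+\epsilon a_i)-1\big)^2 .
$$

Since $h$ is basic, the components in $I$ determine a vector of $V$. So $a'$ is analytic in $(a,\epsilon)$ near $\epsilon=0$, where $a'=a$ and $d_j=0$. Therefore $(T_j(h+\epsilon a)-h)/\epsilon$ tends to $a/(1-\lambda)$, together with its derivatives in $a$. The Jacobian determinant of $T_j$ is thus not identically zero. □

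**THEOREM 5.3.** *Let $n\ge m+4$ and $1\le b\le m-1$. Use either the exact line search or a fixed fraction $\lambda\in(\frac23,1)$. Then, for almost every problem in $\mathcal M$, the run from $e$ is infinite and its dual estimates $y^k$ do not converge.*

PROOF. Call a run exceptional if it stops under rule (c), or is central under rule (b). By Lemmas 5.1 and 5.2 and Fubini's theorem, the triples $(A,c,x)$ for which the run from $x$ is exceptional form a null Borel subset of the manifold $\{(A,c,x):(A,c)\in\mathcal M,\ x\in F\}$.

The map

$$
(A,c,x)\mapsto\big(AX,\ Xc,\ nX^{-1}e/e^TX^{-1}e\big)
$$

is a diffeomorphism of this manifold. It carries that subset onto the set of all triples for which the run from $e$ is exceptional. By Fubini's theorem again, the problems with an exceptional run from $e$ form a null set. Theorem 4.2 completes the proof. □

When $b=1$, one column of $A$ and its cost are zero and can be deleted. What remains is a homogeneous problem with the origin as its unique optimal solution. Thus, for each $\lambda\in(\frac23,1)$, the dual estimates of affine scaling diverge on almost every such problem with $m\ge2$ equations, at least $m+3$ variables, and feasible starting point $e$. For $\lambda\le\frac23$ they converge on all of them [13].

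Some exceptional set is needed in Theorem 5.3. If $Ax=0$ says that $x_1=x_2=x_3$, and $c=(1,1,1,1,2,0)^T$, then (1) gives $y=0$ at every point of $F$.

## 6. An Example

Even when the estimates diverge, all their limit points could be optimal. This is the weaker property considered in [10, Section 4], where it is proposed to solve a system of inequalities by appending a zero column. We show that it also fails under a line search. Our example has four inequalities in two unknowns, with twenty zero columns appended:

$$
\begin{aligned}
\min\ &3x_1+x_2\\
&3x_1-x_2-4x_3+2x_4=0,\\
&9x_1+3x_2-8x_3-4x_4=0,\\
&x_1+\cdots+x_{24}=24,\qquad x\ge0 .
\end{aligned}\tag{14}
$$

Its optimal value is zero. Adding the equations $x_5=\cdots=x_{24}$ makes the optimal solution unique and changes neither $x^k$ nor $s^k$.

**THEOREM 6.1.** *On problem (14), the run from $e$ with exact line search is infinite, and $z^k<-0.03$ for every $k\ge1$.*

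PROOF. The strictly positive points of $\Sigma$ are given by

$$
(\xi_1,\xi_2,\xi_3,\xi_4)=\Big(\frac{2+u}{12},\frac{2-u}4,\frac{3+u}{16},\frac{3-u}8\Big),\qquad-2<u<2,
$$

with $\xi_5,\ldots,\xi_{24}>0$ arbitrary. We start at $u=1$. Up to a constant, the potential is $\varphi(u)-\sum_{j\ge5}\log\xi_j$, where

$$
\varphi(u)=-\log(4-u^2)-\log(9-u^2).
$$

So $d_j=1$ for $j\ge5$, and $u^+=u+\tau a$ with $a=-\varphi'(u)/\varphi''(u)$. The function $\varphi'$ is odd, increasing, and convex on $[0,2)$. Hence $|a|\le|u|$, and $a$ has the sign of $-u$.

If $u\ne0$, the line search has a solution, and it satisfies $\varphi'(u^+)a=20/(1+\tau)$. Equivalently, $\varphi'(u^+)(u^+-u+a)=20$. Thus $\varphi'(|u^+|)(|u^+|+4)\ge20$. But

$$
\varphi'(\tfrac53)\,(\tfrac53+4)=(\tfrac{30}{11}+\tfrac{15}{28})\tfrac{17}3<19 .
$$

So the run is infinite, and $|u^k|>\frac53$ for all $k\ge1$.

Now let $\rho=|u|>\frac53$. Take $j=2$ if $u>0$, and $j=1$ otherwise. Then $\xi_j\le(2-\rho)/4$ and $d_j=\varphi'(\rho)/((2-\rho)\varphi''(\rho))$. We have

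$$
\varphi'(\rho)-(2-\rho)\varphi''(\rho)=\frac1{(3-\rho)^2}-\frac4{(2+\rho)^2}-\frac5{(3+\rho)^2}>\frac9{16}-\frac{36}{121}-\frac{45}{196}>0.035
$$

and

$$
(2-\rho)^2\varphi''(\rho)<1+\tfrac1{16}+\tfrac1{121}+\tfrac1{196}<1.1 .
$$

Since $p$ has at most four nonzero components, $\|p\|^2\ge\frac14$. Therefore

$$
s_j=\frac{\|p\|^2(1-d_j)}{\xi_j}\le\frac{1-d_j}{2-\rho}<-\frac{0.035}{1.1}<-0.03 .\qquad\square
$$

## 7. Short Steps

We now drop the assumption that the optimal solution is unique. Let $A$ and $c$ be integer, and take $\chi$ to be the largest absolute value of a subdeterminant of $\binom A{c^T}$. By Cramer's rule, this is a valid choice in Lemma 2.1.

Let $\bar\xi$ maximize $\sum_{j\in N}\log\xi_j$ over $\Sigma$. We choose it in the convex hull of the vertices, so that $\bar\xi\le\chi e$. Define $\bar s_B=0$ and $\bar s_N=e/(|N|\bar\xi_N)$.

Adding to $\bar\xi$ an optimal solution with support $B$ gives a strictly positive maximizer. The Lagrange conditions there show that $\bar s=c-A^T\bar y$ for some $\bar y$. Every optimal dual slack vector satisfies $s_B=0$ and $s_N^T\bar\xi_N=1$. Hence $\bar s$ maximizes $\sum_{j\in N}\log s_j$ among these vectors, and so it is the analytic center of the dual optimal face.

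**THEOREM 7.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, and suppose that all steps are short, as is the step of length $\frac13$. Then $\|s^k-\bar s\|_\infty\le\varepsilon$, and hence $-\varepsilon\le z^k\le0$, for every*

$$
k\ge C\big(n^{3/2}\log(n\chi)+n^{1/2}\log(1/\varepsilon)\big).
$$

*With the fraction $\lambda=\frac12$, the same holds for every $k\ge C(n\log(n\chi)+\log(1/\varepsilon))$.*

PROOF. A short step has $1/(4\sqrt n)\le\mu\le\frac12$, $\tau\le2\mu\le1$, and $1+\tau d_j\ge(1+\tau)/2$. If $1+a\ge a_0$ with $0<a_0\le1$, then $\log(1+a)\ge a-a^2/(2a_0)$. Hence

$$
\log(1+\tau d_j)\ge\tau d_j-\frac{\tau^2d_j^2}{1+\tau}=\tau d_j(1-d_j)+\mu d_j^2 .
$$

Sum this over any set $J$, and use (2) and $d_j(1-d_j)\le1-d_j\le\chi/\xi_j$. We obtain

$$
\sum_{j\in J}\log(\xi_j^+/\xi_j)\ge\mu\Big(\|d_J\|^2-2\chi\sum_{j\notin J}1/\xi_j\Big). \tag{15}
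$$

Note also that, once $\xi_j\ge2\chi$, we have $d_j\ge\frac12$, and $\xi_j$ increases at every later step.

*First phase.* We bound the first iteration $k_1$ at which $\xi_j\ge2\chi$ for all $j\in B$. Put $\Theta=16n\chi^2$ and $J=\{j:\xi_j<\Theta\}$. The set $J$ initially contains all indices, can only shrink, and always contains $N$. Let $\Phi$ be the sum of the numbers $\log\xi_j$, where each term is frozen as soon as $j$ leaves $J$. Initially $\Phi=-n\log c^Te\ge-n\log(n\chi)$. Since $\xi_j^+\le2\xi_j+\chi$ by Lemma 2.1, we always have $\Phi\le n\log(3\Theta)$.

Suppose that $\xi_j<2\chi$ for some $j\in B$. The cone $\{h\in V:h\ge0\}$ has an extreme ray with $h_j>0$. By Cramer's rule we may take $h_j\ge1$ and $h\le\chi e$. If $d_i<\frac12$ for all $i\in J$, then

$$
0=\frac{s^Th}{\|p\|^2}=\sum_i\frac{h_i(1-d_i)}{\xi_i}\ge\frac1{4\chi}-\frac{n\chi^2}{\Theta^2}>0,
$$

which is impossible. So $\|d_J\|\ge\frac12$. By (15), $\Phi$ increases by at least

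$$
\mu(\|d_J\|^2-\tfrac18)\ge\mu\|d_J\|^2/2\ge\mu/8. \tag{16}
$$

Hence $k_1=O(n^{3/2}\log(n\chi))$.

*Second phase.* For $k\ge k_1$ put $\rho=\bar\xi/\xi$ and

$$
E=\sum_{j\in N}\log\rho_j\ge0,\qquad\kappa=2\chi\sum_{j\in B}1/\xi_j,\qquad\eta=\|d_N\|,\qquad H=E+4\kappa .
$$

At iteration $k_1$ we have $\kappa\le n$. Also $E=O(n\log(n\chi))$ there, since $\Phi$ has not decreased and each of its terms is at most $\log(3\Theta)$.

Inequality (15) with $J=N$ gives $E^+\le E-\mu(\eta^2-\kappa)$. Moreover, $\kappa^+\le\kappa/(1+\tau/2)\le(1-\mu/2)\kappa$. Thus

$$
H^+\le H-\mu(\eta^2+\kappa). \tag{17}
$$

We compare $H$ with $\eta^2+\kappa$. From $\bar s^T\xi=1$ we get $\sum_{j\in N}1/\rho_j=|N|$, and so

$$
E\le S:=\sum_{j\in N}(\rho_j-1)=\sum_{j\in N}(\rho_j-1)^2/\rho_j .
$$

In particular $\rho_j\le S+2$ on $N$, whence $\|\rho_N-e\|^2\le S(S+2)$. Next, $s^T(\bar\xi-\xi)=0$ says that $\sum_j(\rho_j-1)(1-d_j)=0$. On $B$ we have $|\rho_j-1|\le1$, and $\sum_{j\in B}|1-d_j|\le\kappa/2$. If $\eta\le\frac12$, it follows that

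$$
S\le\eta\sqrt{S(S+2)}+\frac\kappa2\le\frac S2+\eta\sqrt{2S}+\frac\kappa2\le\frac{3S}4+2\eta^2+\frac\kappa2 .
$$

Then $H\le8(\eta^2+\kappa)$. So, whatever the value of $\eta$, (17) gives

$$
H^+\le H-\mu\min(\tfrac14,H/8). \tag{18}
$$

After $O(n^{3/2}\log(n\chi))$ further iterations we have $H\le1$. From then on, each step multiplies $H$ by at most $1-1/(32\sqrt n)$.

*The estimates.* Suppose that $H\le1$. The identity $E=\sum_{j\in N}(1/\rho_j-1+\log\rho_j)$ has nonnegative terms. It confines each $\rho_j$, $j\in N$, to a fixed compact subinterval of $(0,\infty)$, and it gives $\sum_{j\in N}(\rho_j-1/\rho_j)^2=O(E)$. Also $\sum_{j\in B}\rho_j\le\kappa/2$.

By (1), $p$ is the point nearest to $\xi\circ\bar s$ in the nullspace of $AX$. That nullspace contains $\rho/|N|$. Therefore

$$
\|\xi\circ(s-\bar s)\|\le\big\|\rho/|N|-\xi\circ\bar s\big\|=O(\sqrt H)/|N| .
$$

Thus $|s_j-\bar s_j|$ is $O(\bar s_j\sqrt H)$ on $N$ and $O(\sqrt H)$ on $B$. In particular $s^k\to\bar s$, so $\bar s\le\chi e$ by Lemma 2.1. Hence $\|s-\bar s\|_\infty=O(\chi\sqrt H)$, which proves the first bound.

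For the fraction $\frac12$ we have $\mu=1/(2\max_j(1-d_j))$. In the first phase this is at least $1/(2+2\|d_J\|)$, so (16) increases $\Phi$ by at least $\frac1{24}$. In the second phase it is at least $1/(2+2\eta)$. So either $\mu\ge\frac13$ or $\mu\eta^2\ge\frac1{12}$, and (18) holds with $\frac13$ in place of $\mu$. This proves the second bound. □

Together with the theorem of Todd and Burrell for $q=0$, Theorem 5.3 determines the typical behavior of the estimates under a line search when $r\ge3$ and $q\ne1$. For $q=1$ the count in Theorem 4.2 gives no information. It uses the step equation at only one iteration, and we do not know whether the later step equations supply enough independent conditions to close this gap.
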